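# Individually Secure Compression of Unknown Correlated Markov Sources with Positive Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coding-based hybrid cryptosystems compress several messages, mix them, and encrypt a small part, so that each message is individually secret. We determine their optimal rates when the messages are correlated, their distribution is unknown, and the transmitted lengths, which the eavesdropper sees, may adapt to the data. The messages form a stationary finite-alphabet Markov source of fixed order, from a compact semialgebraic class with positive transition probabilities. The *leaf* of a source is the set of sources reachable from it, within the class, by continuously reweighting the protected messages separately. For blocklength $n$ and every mutual information leakage between $2^{-o(n)}$ and $o(1/n)$, we show that two conditions are necessary and sufficient. The total rate must reach the largest entropy rate on the leaf, and the rate kept from an unbounded eavesdropper must reach the largest entropy rate of a protected message on the leaf. One seedless, zero-error, polynomial-time code meets these bounds for all sources in the class. The threshold is sharp: with leakage $\omega(1/n)$, the rates of a known source are attainable. The bound on the total rate also holds against an efficient eavesdropper, whatever cipher is used.

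## I. Introduction

Alice holds $\ell$ correlated, non-uniform messages and wishes to deliver them to Bob over $\ell$ noiseless links. She does not know their joint distribution. Following [1], [2], we study two eavesdroppers. IT-Eve is computationally unbounded and taps some of the links. Crypto-Eve is computationally bounded and taps all of them. We ask how many bits Alice must send, and how many of them she must encrypt or keep off the tapped links, so that each message remains secret.

Individual secrecy (IS) goes back to Carleial and Hellman [3] and was developed as secure multiplex coding in [4]. It lets the messages mask each other. The hybrid cryptosystem HUNCC [2] uses it to obtain post-quantum security while encrypting a single link, for independent uniform messages. Tarnopolsky and Cohen [1] extended this to non-uniform messages by first applying the seeded polar compressor of [5]. Their scheme, NU-HUNCC, combines a compression gain with negligible leakage, but it is designed for independent messages from a known memoryless source.

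Other work relaxes this knowledge without adapting the rate to the source. Hayashi and Matsumoto [6], [7] allow dependent, non-uniform messages at fixed lengths, given bounds on conditional Rényi entropies. Ryabko [8] obtains short keys for Markov sources with unknown statistics. Oohama and Santoso [9] give universal variable-length encryption with exponentially small leakage, at a design rate chosen in advance.

An ordinary universal compressor does adapt, but its output length leaks information [10]. Random padding reduces this leakage, though only in inverse proportion to the amount of padding [11]. It can also provide differential privacy [12]. It is therefore natural to expect that negligible leakage forces Alice to pay for the worst source in her class.

Under IS this expectation is false. A public value may depend on the messages jointly and still be independent of each one, as studied for a known distribution in [13]. We show that such values can reveal the dependence structure of an unknown source, that they can reveal nothing more, and that this determines the rate region.

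### A. Main Contributions

All results are asymptotic in the blocklength $n$. They concern a fixed compact semialgebraic class of finite-order Markov sources with positive transitions, and one encoder that sees all messages.

1) Against IT-Eve, we find the exact rate region at every source, for any family of protected message sets and any family of tapped link sets (Theorems 1 and 2). It is the region of a known source, with each entropy rate replaced by its maximum over the leaf. It is the same for all leakage levels from $2^{-o(n)}$ to $o(1/n)$.

2) We show that leakage $\omega(1/n)$ restores the region of a known source (Theorem 3). For the wiretap channel, strengthening the secrecy criterion leaves the capacity unchanged [14], [15]. Here, vanishing leakage and negligible leakage give different first-order rates.

3) Against Crypto-Eve, encrypting one link with an IND-CCA1 cryptosystem suffices. Conversely, any reliable system with total rate below our bound is broken by a simple test on the ciphertext length (Theorem 4).

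4) We characterize the continuous parameters of the source that can be published with negligible leakage. They are exactly those that are constant on leaves (Corollary 1).

For example, let Alice store seven binary sensor logs that happen to be nearly identical. She knows only that the source is memoryless, with a very small lower bound on its probabilities. With slowly vanishing leakage she needs about 1 bit per time step. With negligible leakage she needs about 3 bits. With zero leakage she needs at least 7. For $\ell$ logs these numbers are $1$, $\log(\ell+1)$ and $\ell$ (Sec. VII).

Sections II–IV give the model, the definitions and the tools. Section V describes the code, Sec. VI states the theorems, and Sec. VII evaluates them. The proofs are in Secs. VIII–XI and the Appendix.

## II. System Model

Message $i$ is a string of $n$ symbols from a finite alphabet $A_i$, where $|A_i|\ge2$ and $\ell\ge 2$. The messages are the rows of a matrix $V$ whose columns lie in $A=A_1\times\dots\times A_\ell$. For $K\subseteq[\ell]$, a subscript $K$ selects the rows in $K$. We write $\log$ for the base-2 logarithm.

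Fix an order $r\ge0$. A *window* is an element $\omega$ of $\Omega=A^{r+1}$. Its first $r$ columns are $\omega^-$ and its last $r$ columns are $\omega^+$. A *source* $P$ specifies the probability $P(\omega)$ of the last column of $\omega$ given $\omega^-$. The chain starts from its stationary law $\pi_P$ on $A^r$, and $P^n$ denotes the law of $V$ or of any set of its rows. The case $r=0$ is a memoryless source.

The source belongs to a known nonempty class $\mathcal P$. **Throughout, $\mathcal P$ is compact and semialgebraic, and $P(\omega)\ge p_0>0$ for all $P\in\mathcal P$ and $\omega\in\Omega$.** Semialgebraic means a finite union of sets, each defined by finitely many real polynomial equations and inequalities. The set of all sources with transitions at least $p_0$ is one example.

A code consists of a randomized encoder, which maps $V$ to binary strings $X_1,\dots,X_\ell$ of variable length, and a decoder. Neither depends on $P$. A sequence of codes is *reliable* if its error probability tends to zero under every $P\in\mathcal P$. It *attains* $(R_1,\dots,R_\ell)$ at $P$ if $|X_j|/n\to R_j$ in probability under $P$. Our converses allow Alice and Bob to share a secret seed of $o(n)$ bits, independent of $V$, as in [1]. Our codes use none.

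Let $\mathcal K$ be a nonempty family of nonempty sets of messages to be protected. Let $\mathcal W$ be a nonempty family of proper subsets of the links. We write $H(P)$ and $H_K(P)$ for the entropy rates of $V$ and $V_K$, and put $G(P)=\max_{K\in\mathcal K}H_K(P)$. For $0\le g\le h$, define

$$
\mathcal R(h,g)=\Big\{R\in\mathbb R_+^\ell:\ \sum_jR_j\ge h,\quad \sum_{j\notin W}R_j\ge g\ \ \forall W\in\mathcal W\Big\}.
$$

An *allocation rule* is a continuous choice of a point $R(h,g)\in\mathcal R(h,g)$. If any $w$ links may be tapped, one may take $R_j=\max\{h/\ell,\ g/(\ell-w)\}$. If only link 1 is hidden, so that $\mathcal W=\{\{2,\dots,\ell\}\}$, one may take

$$
R_1=g,\qquad R_2=\dots=R_\ell=\frac{h-g}{\ell-1}. \tag{1}
$$

## III. Security Definitions

### A. Security against IT-Eve

IT-Eve picks $W\in\mathcal W$ and observes $Z_W=(X_W,|X_1|,\dots,|X_\ell|)$. Remark 1 treats an eavesdropper who sees only the lengths of the tapped links.

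**Definition 1.** The *leakage* of a code is
$$\Delta_n=\sup_{P\in\mathcal P}\ \max_{K\in\mathcal K,\,W\in\mathcal W}I_P(V_K;Z_W).$$

Mutual information is the measure used in the converse of [1]. Proposition 1 treats the stronger requirement, also found in [1], of secrecy for every value of $V_K$.

### B. Security against Crypto-Eve

The security parameter is $\lceil n^a\rceil$ for a fixed $a>0$. Adversaries are polynomial-size circuits, classical or quantum, whose decryption queries are classical.

**Definition 2.** For $P\in\mathcal P$ and $K\in\mathcal K$, consider the following game.

1. Keys are generated. Eve receives the public key and makes decryption queries.
2. The challenger draws independent $V^0,V^1\sim P^n$ and a bit $b$.
3. Eve receives $V^0_K$ and the entire transmission for $V^b$, and outputs a bit.

Her advantage is $|\Pr[1\mid b=0]-\Pr[1\mid b=1]|$. The system is *individually CCA1 secure on $\mathcal P$* if every adversary has negligible advantage, uniformly in $P$ and $K$.

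In a secure system, Eve predicts an efficiently computable function of $V_K$ at most negligibly better than by guessing its most likely value. Definition 2 is thus a version of the ISS-CCA1 notion of [1] for message distributions in $\mathcal P$.

## IV. Background

We call a quantity *exponentially small* if it is at most $2^{-cn}$ for all $n\ge n_0$. The constants $c>0$ and $n_0$ may depend on the model and on a precision $\eta>0$, but not on $P$.

### A. Scalings and Leaves

Let $\mathcal M\subseteq\mathbb R^\Omega$ be the space of functions $\omega\mapsto\sum_{K\in\mathcal K}f_K(\omega_K)$. Let $\mathcal S\supseteq\mathcal M$ be the space of functions

$$
\omega\mapsto\sum_{K\in\mathcal K}f_K(\omega_K)+\xi(\omega^+)-\xi(\omega^-). \tag{2}
$$

**Definition 3.** A source $Q$ is a *scaling* of $P$ if $\ln Q-\ln P\in\mathcal S$. The *leaf* $\Lambda(P)$ is the connected component containing $P$ of the set of its scalings in $\mathcal P$. We put
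$$\overline H(P)=\max_{Q\in\Lambda(P)}H(Q),\qquad \overline G(P)=\max_{Q\in\Lambda(P)}G(Q).$$

The leaves are compact and partition $\mathcal P$. If $r=0$ and each single message is protected, the scalings are the distributions $Q(a)=P(a)\prod_i\phi_i(a_i)$. This is matrix scaling [16], which changes the marginals and preserves the odds ratios; see [17].

### B. Concentration

The next two lemmas are standard (cf. [18]). The Appendix gives short proofs.

**Lemma 1.** There is a constant $C=C(r,p_0)$ with the following property. If changing one column changes $f:A^n\to\mathbb R$ by at most $b$, then for all $P\in\mathcal P$ and real $\lambda$,
$$\mathbb E_P\,e^{\lambda(f-\mathbb E_Pf)}\le e^{Cnb^2\lambda^2}.$$

**Lemma 2.** For every $K\subseteq[\ell]$, the function $H_K$ is continuous on $\mathcal P$. The probability that $|\log P^n(V_K)+nH_K(P)|>n\eta$ is exponentially small.

### C. Source Code

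Let $\mu$ be Laplace's law on $A^n$. Its first $r$ columns are uniform. Afterwards, column $a$ follows the context $s\in A^r$ with probability $(N(s,a)+1)/(N(s)+|A|)$, where $N$ counts earlier occurrences.

Each context contributes to $\mu(v)$ the reciprocal of a multinomial coefficient, divided by $\binom{N(s)+|A|-1}{|A|-1}$. Its contribution to $P^n(v)$ is at most the reciprocal of the same multinomial coefficient. Hence

$$
P^n(v)\le\rho_n\,\mu(v),\qquad \rho_n=|A|^r(n+1)^{|\Omega|}. \tag{3}
$$

Arithmetic coding partitions $[0,1)$ into intervals $I_v$ of length $\mu(v)$. Suppose $2^m\mu(v)\ge2$. Then at least $2^{m-1}\mu(v)$ integers $u$ satisfy $u2^{-m}\in I_v$. Let $\mathcal U_m(v)$ consist of the first $2^k$ of them, with $k$ as large as possible. These sets are disjoint, and

$$
|\mathcal U_m(v)|\ge2^{m-2}\mu(v). \tag{4}
$$

### D. Mixing

Identify $m$-bit strings with $\mathbb F_{2^m}$, and let $\alpha$ be a uniform nonzero field element. Any fixed $k$ bits of $\alpha u$ form a universal hash $h_\alpha(u)$.

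**Lemma 3** (leftover hashing [19])**.** Let $\nu$ be a nonnegative measure on $\mathbb F_{2^m}$ with total mass $|\nu|\le1$ and atoms at most $\beta$. Then
$$\mathbb E_\alpha\big\|h_\alpha(\nu)-|\nu|\cdot\mathrm{Unif}\big\|_1\le\sqrt{2^k\beta}.$$

Indeed, by universality the expected squared $\ell_2$ distance is at most $\|\nu\|_2^2\le\beta$, and Cauchy–Schwarz gives the claim.

Randomizing a universal code before extraction is Ryabko's idea [8], which builds on entropic security [20]. Random invertible mixing of dependent messages is from [7]. The new component of our code is the header that selects the lengths.

## V. The Adaptive Hybrid Cryptosystem

Fix a precision $\eta$ with $1/\eta\in\mathbb N$. Alice first computes a short header $\Theta$. Its value $\theta$ names a nonempty compact *cell* $\mathcal C_\theta\subseteq\mathcal P$. She then encodes for the worst source in that cell. The range of $\Theta$ is finite and does not depend on $n$.

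### A. The Header

Consider first two binary memoryless messages. Look for a pair of columns that is, in some order, either $\{00,11\}$ or $\{01,10\}$. The odds of the first case against the second equal the odds ratio of $P$. In both cases, each single row reads $01$ or $10$ with equal probability. So the case that occurred is informative about the odds ratio and independent of each message.

This resembles von Neumann's procedure [21] and conditional inference with margin-preserving moves [22]. We extend it to arbitrary $\mathcal K$ and to sources with memory.

*Padded windows.* Fix a column $o\in A$. For $f\in\mathbb R^\Omega$, let $\Phi f(\omega)$ be the sum of $f$ over the $2r+1$ windows of the word $o^r\omega o^r$. Put $F_P=\Phi(\ln P)$.

*Test words.* The space $\mathcal M$ is spanned by integer vectors, so $\mathcal M^\perp$ has an integer basis $u^1,\dots,u^d$. Write $u^i=u^i_+-u^i_-$ in positive and negative parts, and view these parts as disjoint multisets of windows. Orthogonality to $\mathcal M$ says that, for each $K\in\mathcal K$, the two multisets coincide after projection to the rows $K$. In particular, they have the same size $k_i$. Let $\Gamma^i_\pm$ be the set of words
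$$o^r\omega_1o^r\omega_2\cdots o^r\omega_{k_i}o^r,$$
where $(\omega_1,\dots,\omega_{k_i})$ is an ordering of $u^i_\pm$. These words have length $L_i=r+k_i(2r+1)$. Define $\psi_i(P)\in(0,1)$ by

$$
\frac{\psi_i(P)}{1-\psi_i(P)}=\frac{|\Gamma^i_+|}{|\Gamma^i_-|}\,e^{\langle u^i,F_P\rangle}. \tag{5}
$$

*Signs.* Take $d$ disjoint segments of $\lfloor n/d\rfloor$ consecutive columns, and cut segment $i$ into slots of length $L_i$. A slot is a *hit* with sign $\pm$ if its content is in $\Gamma^i_\pm$. Put $N_0=\lfloor n\min_i p_0^{L_i}/(2dL_i)\rfloor$. Let $T_i$ be the fraction of plus signs among the first $N_0$ hits of segment $i$, rounded to the nearest multiple of $\eta$. If there are fewer hits, put $T_i=0$. If $d=0$, this step is omitted.

*Cells.* The *slice* of $T$ is $\{Q\in\mathcal P:\|\psi(Q)-T\|_\infty\le\eta\}$, which is all of $\mathcal P$ if $d=0$. Two points of a slice are in the same cell if a chain in the slice joins them with steps at most $\eta$ in the sup norm. Distinct cells are at least $\eta$ apart, so they are compact and finite in number.

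For each cell, Alice stores a finite set of rational points within Hausdorff distance $\eta/8$ of it. She computes the empirical transition law $\widehat P$ of $V$. Among the cells of the slice of $T$, she selects the one whose stored set is nearest to $\widehat P$. The header $\Theta$ consists of $T$ and this cell. If the slice is empty, the cell is $\mathcal P$.

### B. Encoding and Decoding

Fix an allocation rule. For each header value $\theta$, put

$$
h_\theta=\max_{\mathcal C_\theta}H,\qquad g_\theta=\max_{\mathcal C_\theta}G,\qquad m_j=\big\lceil n(R_j(h_\theta,g_\theta)+2\eta)\big\rceil .
$$

With $m=\sum_jm_j$ and $m_W=\sum_{j\in W}m_j$, we have

$$
m\ge n(h_\theta+2\eta),\qquad m-m_W\ge n(g_\theta+2\eta). \tag{6}
$$

The public description of the code contains the stored sets and, for each $\theta$, the lengths $m_j$, a representation of $\mathbb F_{2^m}$ and a nonzero multiplier $\alpha_\theta$.

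**Algorithm 1.**

*Encoding at Alice.*

1. Compute the header $\theta$.
2. If $2^m\mu(V)<2$, send $\theta$, an escape flag and $V$ on link 1, and stop.
3. Otherwise draw $U$ uniformly from $\mathcal U_m(V)$.
4. Cut $\alpha_\theta U$ into pieces of lengths $m_1,\dots,m_\ell$, one for each link. Prefix $\theta$ and a no-escape flag to link 1.
5. Against Crypto-Eve, encrypt link 1.

*Decoding at Bob.*

6. Decrypt if needed, and read $\theta$ and the flag. After an escape, read $V$. Otherwise divide by $\alpha_\theta$ and output the $v$ with $U2^{-m}\in I_v$.

## VI. Main Analytical Results

All statements assume the model of Sec. II. We begin with IT-Eve.

**Theorem 1** (achievability)**.** Fix an allocation rule and a positive sequence $\lambda_n=o(n)$. There are seedless zero-error codes with $\Delta_n\le2^{-\lambda_n}$ for all large $n$ that attain $R(\overline H(P),\overline G(P))$ at every $P\in\mathcal P$. Given a public description of polynomial size, encoding and decoding take polynomial time.

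*Proof:* See Sec. VIII.

**Theorem 2** (converse)**.** Consider reliable codes with a shared seed of $o(n)$ bits and $n\Delta_n\to0$. For every $P\in\mathcal P$, $W\in\mathcal W$ and $\eta>0$,

$$
\Pr_P\Big[\sum_j|X_j|\le n(\overline H(P)-\eta)\Big]\to0,\qquad
\Pr_P\Big[\sum_{j\notin W}|X_j|\le n(\overline G(P)-\eta)\Big]\to0 .
$$

*Proof:* See Sec. IX.

Any point $R^*$ of $\mathcal R(\overline H(P),\overline G(P))$ is selected by the rule $R_j(h,g)=R_j^*+\max\{0,\,h-\overline H(P),\,g-\overline G(P)\}$. Therefore, **for every leakage level from $2^{-o(n)}$ to $o(1/n)$, the rate region at $P$ is exactly $\mathcal R(\overline H(P),\overline G(P))$.** The range cannot be extended to larger orders of leakage.

**Theorem 3** (threshold)**.** Fix an allocation rule and let $n\delta_n\to\infty$. There are seedless zero-error codes with $\Delta_n\le\delta_n$ for all large $n$ that attain $R(H(P),G(P))$ at every $P\in\mathcal P$. Reliable codes with a seed of $o(n)$ bits and $\Delta_n\to0$ attain no vector outside $\mathcal R(H(P),G(P))$.

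*Proof:* See Sec. X.

We turn to Crypto-Eve.

**Theorem 4** (partial encryption)**.**

(a) Take the code of Theorem 1 with $\mathcal W=\{\{2,\dots,\ell\}\}$, the rule (1) and $\lambda_n=\sqrt n$. Encrypt link 1 with an IND-CCA1 cryptosystem. The result is individually CCA1 secure on $\mathcal P$ and encrypts $n\overline G(P)+o(n)$ bits, in probability. If a $k$-bit plaintext has a ciphertext of $(1+\tau)k+o(n)$ bits, the total rate is $\overline H(P)+\tau\overline G(P)$.

(b) Consider any reliable system, with any cipher and keys of any length independent of $V$. Suppose that, for some $P\in\mathcal P$ and $\eta>0$, the probability under $P$ of sending at most $n(\overline H(P)-\eta)$ bits does not tend to zero. Then an efficient adversary, using only the length of the transmission and one window of $V^0_K$, has advantage $\Omega(1/n)$ for infinitely many $n$, for sources in $\Lambda(P)$.

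*Proof:* See Sec. XI.

### A. Discussion

The leaves have a meaning that does not involve compression.

**Corollary 1.** Let $\chi:\mathcal P\to\mathbb R$ be continuous. If $\chi$ is constant on each leaf, then for any $\lambda_n=o(n)$ there is an estimator $\widehat\chi_n$, consistent under every $P\in\mathcal P$, with $\sup_P\max_KI_P(V_K;\widehat\chi_n)\le2^{-\lambda_n}$ for large $n$. Otherwise, no such consistent estimator makes this leakage $o(1/n)$.

The next statement explains our choice of Definition 1. Over an unrestricted class, secrecy for every message value excludes all compression.

**Proposition 1.** Let $r=0$, and let $\mathcal P$ consist of all distributions with entries at least $p_0$. Suppose reliable codes satisfy, for some $K$ and $W$,
$$\sup_{P,\,y}\big\|\mathrm{law}_P(Z_W\mid V_K=y)-\mathrm{law}_P(Z_W)\big\|_1\to0.$$
This holds, in particular, if $\Delta_n=0$. Then $\Pr_P[\sum_j|X_j|\le n(\log|A|-\eta)]\to0$ for all $P\in\mathcal P$ and $\eta>0$.

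Both statements are proved in Sec. IX.

The lower bound $\overline G$ on the hidden rate is information-theoretic. It applies to partial encryption when the encrypted link is treated as opaque and Eve is otherwise unbounded. It does not exclude hiding the other links with a pseudorandom generator. By Theorem 4(b), the bound $\overline H$ has no such exception.

## VII. Performance Analysis

We evaluate the region for several memoryless classes. Let $\mathcal P(p_0)$ denote the class of all distributions with entries at least $p_0$.

*1) Independent messages, or joint secrecy.* Suppose that $\mathcal P$ consists of product distributions and every message is protected, or that $[\ell]\in\mathcal K$. Then any two sources are scalings of each other. For a connected class, Alice must pay for the worst source. In particular, under joint secrecy with negligible leakage, a rate fixed in advance as in [9] cannot be improved on a connected class.

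*2) A symmetric pair.* Let two uniform binary messages, each protected, differ with unknown probability $x\in[x_0,1-x_0]$. The odds ratio $((1-x)/x)^2$ determines $x$, so every leaf is a point. Thus $\overline H=1+h_2(x)$, where $h_2$ is the binary entropy. Not knowing the source costs nothing.

*3) One protected message.* Let $\mathcal K=\{\{1\}\}$ and $\mathcal P=\mathcal P(p_0)$. The leaf is the convex set of sources with the same conditional law $P(\cdot\mid a_1)$ of the other messages. If $p_0$ is small enough for the given $P$, maximizing over the first marginal gives
$$\overline H(P)=\log\sum_{a_1\in A_1}2^{H(P(\cdot\mid a_1))},\qquad \overline G(P)=\log|A_1|.$$

*4) Nearly identical messages.* Protect each of $\ell$ binary messages, and identify a column with a set $S\subseteq[\ell]$. Let
$$P_\beta(S)\propto e^{-\beta|S|(\ell-|S|)}.$$
Then $H(P_\beta)\to1$ as $\beta\to\infty$, and $\overline G(P_\beta)=1$. Every scaling $Q$ satisfies
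$$Q(S)Q(S')=e^{-2\beta|S\setminus S'|\,|S'\setminus S|}\,Q(S\cap S')\,Q(S\cup S').$$
So the sets with $Q(S)>e^{-\beta}$ form a chain, which has at most $\ell+1$ members. The other sets have total mass at most $2^\ell e^{-\beta}$. Hence $\overline H(P_\beta)\le\log(\ell+1)+o(1)$.

For the reverse inequality, multiply $P_\beta(S)$ by $\exp\big(t\beta\sum_{i\in S}(\ell+1-2i)\big)$ and normalize, for $0\le t\le1$. At $t=1$ the combined exponent is $0$ on the $\ell+1$ initial segments of $[\ell]$, and at most $-2\beta$ elsewhere. If $p_0=p_0(\beta)$ is small enough, this path lies in $\mathcal P(p_0)$. Therefore $\overline H(P_\beta)\to\log(\ell+1)$.

| Secrecy requirement on $\mathcal P(p_0)$ | Optimal total rate at $P_\beta$, as $\beta\to\infty$ |
|---|---|
| $\Delta_n\le\delta_n$, with $\delta_n\to0$ and $n\delta_n\to\infty$ | $1$ |
| Any level from $2^{-o(n)}$ to $o(1/n)$ | $\log(\ell+1)$ |
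| Zero leakage, or secrecy for every message value | at least $\ell$ |

*Table I: Bits per column for nearly identical messages, with one hidden link.*

## VIII. Security against IT-Eve (Proof of Theorem 1)

### A. Reliability and Complexity

The multiplier is invertible and the intervals $I_v$ are disjoint, so Bob never errs. The interval endpoints are rationals with $O(n\log n)$ bits and are computed column by column. The remaining steps are counting, table lookup and field arithmetic.

### B. Information Leakage of the Payload

The following lemma applies to any header with a fixed finite range, including a randomized one.

**Lemma 4.** Suppose $\Pr_P[P\notin\mathcal C_\Theta]$ is exponentially small. Then so is the escape probability. Moreover, for all but an exponentially small fraction of the choices of multipliers,

$$
I_P(V_K;Z_W)\le I_P(V_K;\Theta)+2^{-cn} \tag{7}
$$

for all $P,K,W$, where $c>0$ and $n$ is large.

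*Proof:* Fix $P,K,W$. Let $Y$ be the bits of $\alpha_\Theta U$ sent on the links in $W$. After an escape, let $Y=(\text{escape},V)$. Then $Z_W$ is a function of $(\Theta,Y)$. Let $Y^\circ$ be a string of $m_W$ bits that is uniform given $(V,\Theta)$, and put
$$D(P,\alpha)=\big\|\mathrm{law}(V_K,\Theta,Y)-\mathrm{law}(V_K,\Theta,Y^\circ)\big\|_1 .$$

Let $E_0$ be the event
$$P\in\mathcal C_\Theta,\qquad P^n(V)\ge2^{-n(H(P)+\eta)},\qquad P^n(V_K)\ge2^{-n(H_K(P)+\eta)}.$$
By Lemma 2, its complement has exponentially small probability. On $E_0$, (3) and (6) give $2^m\mu(V)\ge2^{n\eta}/\rho_n\ge2$ for large $n$, so there is no escape.

Define $\nu_{\theta,y}(u)=\Pr[E_0,\Theta=\theta,U=u\mid V_K=y]$. This measure does not depend on the multipliers. Each $u$ arises from at most one matrix $v$. If $\nu_{\theta,y}(u)>0$, then (3), (4) and (6) give

$$
\nu_{\theta,y}(u)\le\frac{P^n(v)}{P^n(y)\,2^{m-2}\mu(v)}\le4\rho_n2^{-m+n(g_\theta+\eta)}\le4\rho_n2^{-m_W-n\eta}.
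$$

Apply Lemma 3 for each $(\theta,y)$, and average over $y$. If the header has $M$ values, then for some $c_1>0$ and all large $n$,

$$
\mathbb E_\alpha D(P,\alpha)\le2\Pr[E_0^c]+M\sqrt{4\rho_n2^{-n\eta}}\le2^{-c_1n}.
$$

We now find multipliers that work for all $P$ at once. The stationary law is a smooth function of the source on the compact convex set of sources with transitions at least $p_0$. Coupling two chains column by column therefore gives
$$|D(P,\alpha)-D(Q,\alpha)|\le2\|P^n-Q^n\|_1=O(n\|P-Q\|_\infty).$$
Take a net of $\mathcal P$ with mesh $2^{-c_1n/(2|\Omega|)}$ and $O(2^{c_1n/2})$ points. The sum of $D$ over the net and over all $K,W$ has expectation $O(2^{-c_1n/2})$. By Markov's inequality, this sum is at most $2^{-c_1n/4}$ for all but an exponentially small fraction of the multipliers. For these multipliers, $D(P,\alpha)$ is exponentially small on all of $\mathcal P$.

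All the variables take $2^{O(n)}$ values. By the continuity bound for entropy [23, Lemma 2.7], $I(V_K;\Theta,Y)$ is exponentially close to $I(V_K;\Theta,Y^\circ)=I(V_K;\Theta)$. ∎

### C. Information Leakage of the Header

Fix $P$. For the analysis only, extend the list of signs in segment $i$ by fresh independent signs, each equal to $+$ with probability $\psi_i(P)$.

**Lemma 5.** Take the first $N_0$ signs of each extended list. They are mutually independent, and those from segment $i$ equal $+$ with probability $\psi_i(P)$. For every $K\in\mathcal K$, the whole collection is independent of $V_K$.

*Proof:* Let $\mathcal F$ record which slots are hits, together with all columns outside the hits. Given $\mathcal F$, the content of each hit in segment $i$ ranges freely over $\Gamma^i_+\cup\Gamma^i_-$.

The probability $P^n(v)$ is the product of an initial factor $\pi_P$ and one factor for each window. A window not contained in a hit can meet it only in its first or last $r$ columns, and these equal $o$. The initial factor can meet a hit only in its first $r$ columns. All these factors are therefore determined by $\mathcal F$.

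The windows inside a hit are partitioned among its padded words $o^r\omega_jo^r$. They contribute the factor $\exp\langle u^i_\pm,F_P\rangle$, which depends only on the sign. So, given $\mathcal F$, the hits are independent, their signs have the law (5), and each content is uniform on $\Gamma^i_\pm$ given its sign.

A uniform ordering of $u^i_\pm$ projects to a uniform ordering of the projected multiset. For $K\in\mathcal K$, that multiset is the same for both signs. Thus the rows $K$ of a hit are independent of its sign. It follows that, given $\mathcal F$, the signs are independent of $V_K$. The conditional law of the first $N_0$ signs of the extended lists does not depend on $\mathcal F$, which proves the lemma. ∎

Let $T^*$ be computed from the extended lists. If $P$ lies in the slice of $T^*$, let $\Theta^*$ consist of $T^*$ and the cell of that slice containing $P$. Otherwise let $\Theta^*$ be a failure symbol. Since $P$ is fixed, $\Theta^*$ is a function of $T^*$, and so $I_P(V_K;\Theta^*)=0$.

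Each of the following fails with exponentially small probability.

1. Every segment has at least $N_0$ hits. A slot is a hit with probability at least $p_0^{L_i}$, and Lemma 1 applies to the number of hits.
2. $\|T^*-\psi(P)\|_\infty\le\eta$. This follows from Hoeffding's inequality.
3. $\|\widehat P-P\|_\infty\le\eta/4$. Apply Lemma 1 to the window counts, and use $\pi_P\ge p_0^r$.

When all three hold, $T=T^*$ and $P$ lies in the slice of $T$. The stored set of the cell containing $P$ is within $3\eta/8$ of $\widehat P$. The stored sets of the other cells of that slice are at least $5\eta/8$ away. Thus $\Theta=\Theta^*$ and $P\in\mathcal C_\Theta$. By Fano's inequality,
$$I_P(V_K;\Theta)\le I_P(V_K;\Theta^*)+H(\Theta\mid\Theta^*)$$
is exponentially small. By Lemma 4, so is $\Delta_n$, for each fixed $\eta$.

### D. Rates

It remains to show that the header identifies the leaf.

**Lemma 6.** $\psi(Q)=\psi(P)$ if and only if $Q$ is a scaling of $P$.

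*Proof:* Put $f=\ln Q-\ln P$. By (5), $\psi(Q)=\psi(P)$ if and only if $\Phi f\in\mathcal M$. The map $\Phi$ preserves $\mathcal M$, and it sends $\xi(\omega^+)-\xi(\omega^-)$ to zero by telescoping. So $f\in\mathcal S$ implies $\Phi f\in\mathcal M$.

For the converse, there is nothing to prove if $r=0$. Otherwise, for $s\in A^r$, let $f_{\rm in}(s)$ and $f_{\rm out}(s)$ be the sums of $f$ over the windows of $o^rs$ and of $so^r$. Then

$$
\Phi f(\omega)=f_{\rm in}(\omega^-)+f(\omega)+f_{\rm out}(\omega^+),\qquad
\Phi f(so)=f_{\rm in}(s)+f_{\rm out}(s)+f(o^{r+1}).
$$

Eliminating $f_{\rm out}$ gives

$$
f(\omega)=\big[\Phi f(\omega)-\Phi f(\omega^+o)+f(o^{r+1})\big]+f_{\rm in}(\omega^+)-f_{\rm in}(\omega^-).
$$

If $\Phi f\in\mathcal M$, the bracket belongs to $\mathcal M$. Hence $f\in\mathcal S$. ∎

**Lemma 7.** Let $\eta_k\to0$, and let $\mathcal C_k\ni P$ be a cell of a nonempty slice at precision $\eta_k$. Then $\mathcal C_k\to\Lambda(P)$ in Hausdorff distance.

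*Proof:* By Lemma 6, a slice containing $P$ contains $\Lambda(P)$. The leaf is connected and the cells are separated, so $\Lambda(P)\subseteq\mathcal C_k$.

The nonempty compact subsets of $\mathcal P$ form a compact space. Let $\mathcal C\supseteq\Lambda(P)$ be any subsequential limit of the $\mathcal C_k$. Since $\psi$ varies by at most $2\eta_k$ on $\mathcal C_k$, it is constant on $\mathcal C$. Thus $\mathcal C$ consists of scalings of $P$.

Suppose $\mathcal C$ were the union of two nonempty compact sets at positive distance. Far along the subsequence, no chain in $\mathcal C_k$ with steps at most $\eta_k$ could pass from near one set to near the other. This contradicts the definition of a cell. So $\mathcal C$ is connected, and $\mathcal C=\Lambda(P)$. ∎

Choose $n_1<n_2<\cdots$ so that the following hold at precision $1/k$, for all $n\ge n_k$ and all $P$:

- the right side of (7) is at most $2^{-\lambda_n}$;
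- the probability of an escape or of $\Theta\ne\Theta^*$ is at most $1/k$;
- the header range and the stored sets have size at most $\sqrt n$.

This is possible because $\lambda_n=o(n)$. Use precision $1/k$ for $n_k\le n<n_{k+1}$. By Lemmas 2 and 7, $(h_\Theta,g_\Theta)\to(\overline H(P),\overline G(P))$ in probability under every $P$. Continuity of the allocation rule completes the proof of Theorem 1. ∎

## IX. Converse (Proof of Theorem 2)

We show that an observable event that is unlikely under one source is unlikely on its whole leaf. We then count codewords at the worst source on the leaf. The first step differentiates a probability along a path of sources. The resulting covariance with the score is familiar from the Cramér–Rao bound and from score attacks on differential privacy [24].

For $K\in\mathcal K$ and a projected window $z$, let $N_{K,z}(V)$ count the windows $\omega$ of $V$ with $\omega_K=z$. This is a function of $V_K$. For $\varphi:A^n\to[0,1]$, put
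$$\gamma(\varphi)=\max_{Q'\in\Lambda(P)}\ \max_{K,z}\big|\mathrm{Cov}_{Q'}(\varphi,N_{K,z})\big|.$$

**Lemma 8.** For each $Q\in\Lambda(P)$ there is a constant $C$, independent of $n$ and $\varphi$, such that
$$\mathbb E_P\varphi\le C\big(\mathbb E_Q\varphi+\gamma(\varphi)\big).$$

*Proof:* By (5) and Lemma 6, the scalings of $P$ are defined by finitely many monomial equations. So they form a semialgebraic subset of $\mathcal P$. Any two points in a connected component of a semialgebraic set are joined in it by a continuous semialgebraic path [25, Secs. 2.4–2.5]. Each coordinate of such a path is piecewise monotone [26, Ch. 3], so the path has finite length. Hence there is a Lipschitz path $(Q_t)_{0\le t\le1}$ in $\Lambda(P)$ from $P$ to $Q$.

For almost every $t$, the derivative of $\ln Q_t$ exists, is uniformly bounded, and lies in $\mathcal S$. Using a fixed linear right inverse, write it in the form (2) with uniformly bounded $f_{K,t}$ and $\xi_t$. Summing over the windows of $v$ gives

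$$
\frac{d}{dt}\ln Q_t^n(v)=\sum_{K,z}f_{K,t}(z)N_{K,z}(v)+B_t(v). \tag{8}
$$

Here $B_t$ consists of the derivative of $\ln\pi_{Q_t}$ at the initial state and the two end terms of the telescoping sum of $\xi_t$. It is bounded independently of $n$, $t$ and $v$.

Let $p(t)=\mathbb E_{Q_t}\varphi$. The left side of (8) has mean zero under $Q_t^n$, so $p'(t)$ is its covariance with $\varphi$. Since $\varphi\ge0$, we have $|\mathrm{Cov}(\varphi,B_t)|\le2\|B_t\|_\infty\,p(t)$. Thus
$$|p'(t)|\le C_1\big(\gamma(\varphi)+p(t)\big)$$
for almost every $t$, with $C_1$ independent of $n$ and $\varphi$. Grönwall's inequality gives $p(0)+\gamma(\varphi)\le e^{C_1}(p(1)+\gamma(\varphi))$. ∎

The next lemma is an instance of the information–bias inequality of Russo and Zou [27].

**Lemma 9.** Let $J$ be a bit generated from $V$, and let $\varphi(v)=\Pr[J=1\mid V=v]$. For every source in $\mathcal P$,
$$|\mathrm{Cov}(\varphi,N_{K,z})|\le C_2\sqrt{n\,I(V_K;J)},$$
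where $C_2$ depends only on $r$ and $p_0$.

*Proof:* Write $N=N_{K,z}$. One column changes $N$ by at most $r+1$. Let $D_j$ be the relative entropy, in nats, of the law of $V_K$ given $J=j$ from its unconditional law. The Donsker–Varadhan inequality and Lemma 1 give
$$\lambda(\mathbb E[N\mid J=j]-\mathbb EN)\le D_j+C(r+1)^2n\lambda^2$$
for all real $\lambda$. Hence $|\mathbb E[N\mid J=j]-\mathbb EN|\le2(r+1)\sqrt{CnD_j}$. Now
$$|\mathrm{Cov}(\varphi,N)|=|\mathrm{Cov}(J,N)|\le\mathbb E\big|\mathbb E[N\mid J]-\mathbb EN\big|,$$
and Jensen's inequality completes the proof. ∎

**Lemma 10.** Let $Q\in\mathcal P$ and $\eta>0$.

(a) For reliable codes with keys of any length, $\Pr_Q[\sum_j|X_j|\le n(H(Q)-\eta)]\to0$.

(b) For reliable codes with a seed of $o(n)$ bits and $\Delta_n\to0$, $\Pr_Q[\sum_{j\notin W}|X_j|\le n(G(Q)-\eta)]\to0$.

*Proof:* At most $(m+1)^\ell2^m$ tuples of strings have total length at most $m$. By Lemma 2, sets of at most $2^{n(H_K(Q)-\eta/2)}$ values of $V_K$ have uniformly vanishing probability.

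For (a), fix the keys, which are independent of $V$. The short transmissions decode to at most $2^{n(H(Q)-\eta)+o(n)}$ matrices. So the probability of a short transmission that decodes correctly tends to zero.

For (b), choose $K$ with $H_K(Q)=G(Q)$. Given $X_W$, list the decoded values of $V_K$ over all seeds and all short contents of the other links. The list has at most $2^{n(G(Q)-\eta)+o(n)}$ entries. If $V_K$ and $X_W$ were independent, it would contain $V_K$ with vanishing probability. By Pinsker's inequality, the same holds under their true joint law. But the list contains $V_K$ whenever the other links are short and Bob decodes correctly. ∎

*Proof of Theorem 2:* Let $J$ indicate either event in the theorem, and let $\varphi(v)=\Pr[J=1\mid V=v]$. The function $\varphi$ does not depend on the source. Since $J$ is a function of $Z_W$, Lemma 9 gives $\gamma(\varphi)\le C_2\sqrt{n\Delta_n}\to0$. Choose $Q\in\Lambda(P)$ maximizing $H$ for the first event, or $G$ for the second. Lemma 10 gives $\mathbb E_Q\varphi\to0$, and Lemma 8 gives $\mathbb E_P\varphi\to0$. ∎

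**Remark 1.** The region is unchanged if Eve sees only $X_W$, provided every link lies in some $W\in\mathcal W$. Indeed, apply Lemmas 8 and 9 to the events $\{|X_j|>n(R_j+\eta)\}$, with the roles of $P$ and $Q$ exchanged. If $R$ is attained at $P$, these events have vanishing probability under every $Q\in\Lambda(P)$. The proof of Lemma 10 uses only $X_W$, so $R\in\mathcal R(H(Q),G(Q))$ for all such $Q$.

*Proof of Corollary 1:* If $\chi$ is constant on leaves, output its value at a fixed point of $\mathcal C_\Theta$. Section VIII bounds the leakage, and Lemma 7 gives consistency. Otherwise, take $Q\in\Lambda(P)$ with $\chi(Q)\ne\chi(P)$. Let $J$ indicate that $\widehat\chi_n$ is nearer to $\chi(P)$ than to $\chi(Q)$. Consistency gives $\Pr_P[J=1]\to1$ and $\Pr_Q[J=1]\to0$. With leakage $o(1/n)$, this contradicts Lemmas 8 and 9. ∎

*Proof of Proposition 1:* Fix two distinct values $z,z'$ of a column restricted to $K$. Given $V_K=(z,\dots,z)$, the law of $V$ depends only on $P(\cdot\mid z)$. So two sources that share this conditional law give laws of $Z_W$ at distance $o(1)$. The same holds for $z'$.

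Obtain $P'\in\mathcal P$ from $P$ by replacing $P(\cdot\mid z')$ with the uniform law. Then $P'$ shares one conditional law with $P$ and another with the uniform source. Hence the law of the lengths under $P$ is within $o(1)$ of their law under the uniform source. Apply Lemma 10(a) to that source. ∎

## X. Sharpness of the Threshold (Proof of Theorem 3)

The converse part is Lemma 10. For achievability, we use Algorithm 1 with a different header.

Let $\widehat q(\omega)$ be the fraction of windows of $V$ equal to $\omega$. Its mean is $q_P(\omega)=\pi_P(\omega^-)P(\omega)$. Round each coordinate $x$ of $\widehat q$ independently to a multiple $x'$ of $\eta$ with $|x-x'|\le\eta$, choosing $x'$ with probability $\cos^2(\pi(x-x')/(2\eta))$. These probabilities sum to one. The kernel is the classical one of least Fisher information on an interval.

Let $\Theta$ be the rounded vector. Put $\mathcal C_\theta=\{Q\in\mathcal P:\|q_Q-\theta\|_\infty\le2\eta\}$, or $\mathcal C_\theta=\mathcal P$ if this set is empty. By Lemma 1, $\|q_P-\Theta\|_\infty\le2\eta$ except with exponentially small probability. The map $Q\mapsto q_Q$ is continuous and injective on the compact set $\mathcal P$. So on this event the cell shrinks to $\{P\}$ as $\eta\to0$.

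We bound $I(V;\Theta)$. Fix $\theta$, and let $a=\sqrt{\Pr[\Theta=\theta\mid V]}$. This is a product of $[0,1]$-valued Lipschitz functions of the coordinates of $\widehat q$. One column therefore changes it by $O(1/(\eta n))$. Put $\bar a=\mathbb Ea$ and $D=a-\bar a$. By Lemma 1, we have $\mathbb ED^2\le\sigma^2$ and $\mathbb ED^4\le\sigma^4$, where $\sigma^2=C_\eta/n$.

Let $b=\bar a^2+\sigma^2$. Using $\ln x\le x-1$,

$$
\begin{aligned}
\mathbb E\Big[a^2\ln\frac{a^2}{\mathbb Ea^2}\Big]
&\le\mathbb E\Big[a^2\ln\frac{a^2}{b}-a^2+b\Big]
\le\frac{\mathbb E(a^2-b)^2}{b}\\
&=\frac{\mathbb E(2\bar aD+D^2-\sigma^2)^2}{b}
\le\frac{8\bar a^2\sigma^2+4\sigma^4}{b}\le8\sigma^2 .
\end{aligned}
$$

The sum of the left side over the finitely many $\theta$ is $I(V;\Theta)$ in nats. Lemma 4 therefore gives $\Delta_n\le C'_\eta/n$, which is at most $\delta_n$ for large $n$. Letting $\eta\to0$ slowly, as in Sec. VIII-D, completes the proof. ∎

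## XI. Partial Encryption against Crypto-Eve (Proof of Theorem 4)

(a) For each value of $b$ in Definition 2, replace the plaintext of link 1 by zeros of the same length. The messages and their encoding are independent of the keys. By averaging, we may fix them to values that maximize the resulting change in Eve's output probability. Eve then becomes a polynomial-size IND-CCA1 adversary with two fixed plaintexts of equal length. Her decoding queries are answered using the decryption oracle and the public code. The change is therefore negligible, uniformly in $P$.

After the replacement, the transmission is a randomized function of the public key and of $Z_W$, where $W=\{2,\dots,\ell\}$. For $b=0$, the pair $(V^0_K,Z_W)$ has its joint law. For $b=1$, it has the product of the marginals. By Pinsker's inequality, the remaining advantage is at most $\sqrt{\Delta_n}\le2^{-\sqrt n/2}$. The rates follow from Theorem 1 and (1).

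(b) Let $J$ indicate that at most $n(\overline H(P)-\eta)$ bits are sent, and let $\varphi(v)=\Pr[J=1\mid V=v]$. Let $Q$ maximize $H$ on $\Lambda(P)$. By Lemma 10(a), $\mathbb E_Q\varphi\to0$. By hypothesis, $\mathbb E_P\varphi\not\to0$. Lemma 8 then gives $c>0$ with $\gamma(\varphi)\ge c$ for infinitely many $n$. Along a subsequence, there are a fixed pair $(K,z)$ and sources $Q_n\in\Lambda(P)$ with
$$|\mathrm{Cov}_{Q_n}(J,N_{K,z})|\ge c.$$

Eve picks a uniform window of $V^0_K$. She outputs 1 if it equals $z$ and the transmission has $J=1$. For $b=0$, this happens with probability $\mathbb E[JN_{K,z}]/(n-r)$. For $b=1$, it happens with probability $\mathbb EJ\cdot\mathbb EN_{K,z}/(n-r)$. Her advantage under $Q_n$ is at least $c/n$. ∎

## XII. Conclusions and Future Work

For compact semialgebraic classes of Markov sources with positive transitions, we determined the rates of individually secure communication when the source is unknown and the leakage is negligible. The transmitted length may adapt to the leaf of the source, and it cannot adapt within the leaf. A hybrid cryptosystem can therefore exploit unknown dependence between messages, but must pay for the least compressible reweighting of the individual messages that is reachable within its class.

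Our results are first-order, and the test words in the header can be rare, so efficient headers for short blocks remain to be found. Other open questions concern leakage of order exactly $1/n$, the tradeoff with a fixed positive leakage exponent, and sources with forbidden transitions or unbounded memory.
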